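# Minimax optimal learning rates for $l^q$-coefficient regularized moving least-square regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moving least-square (MLS) algorithm with an $l^q$ coefficient penalty, $1\le q\le2$. Guo and Ye gave a learning exponent below $1/(1+\tau)$, where $\tau$ measures the dimension of the marginal distribution. For decaying weights and a kernel that is positive on the diagonal, a locally scaled penalty gives the minimax exponent $2/(2+\tau)$, with neither their regularity condition nor their capacity condition. With a fixed smooth kernel such as the Gaussian and the constant penalty parameter $m^{-2}$, the algorithm attains the minimax rate $m^{-2\beta/(2\beta+d)}$ for every Hölder order $\beta>0$ and every marginal on a set of dimension $d$. For weights that need not decay, regularity of order $r$ and capacity exponent $p$ give an exponent that is free of $\tau$ and positive when $r>p/(4-p)$. This threshold is sharp for $q=1$.

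**MSC:** 68T05; 68Q32; 62G08

**Keywords:** Moving least-square method; Coefficient regularization; Leverage score; Learning rate; Minimax lower bound

## 1 Introduction

The moving least-square method fits a separate weighted model around each point and keeps only its value at that point. It comes from scattered data approximation [1, 2]. Wang, Xiang and Zhou [3] analyzed it as a learning algorithm under a norming condition on the hypothesis space; see also [4, 5]. More recent work treats noiseless polynomial MLS for densities bounded above and below [6], and locally weighted Gaussian process regression [7].

Let $X\subset\mathbb R^n$ be compact and let $\rho$ be a Borel probability measure on $X\times[-M,M]$, $M\ge1$. We take $X$ to be the support of the marginal $\rho_X$. The task is to estimate $f_\rho(x)=\int y\,d\rho(y|x)$ in the norm $\|\cdot\|_{\rho_X}$ of $L^2_{\rho_X}$ from an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$. Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_t=K(\cdot,t)$ and $\kappa^2=\max_xK(x,x)$. A weight function is a Borel function $\Phi$ on $\mathbb R^n\times\mathbb R^n$ with

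$$0\le\Phi\le1,\qquad \Phi(x,t)\ge c_1>0\quad\text{if }|x-t|\le1. \tag{1.1}$$

Tong and Wu [8] regularized MLS by the norm of $\mathcal H_K$. Guo and Ye [9] penalized the coefficients instead. For a window width $\sigma$, write $w_i=\Phi(x/\sigma,x_i/\sigma)$ and $f_\alpha=\sum_i\alpha_iK_{x_i}$. Their algorithm is

$$\alpha^x\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^mw_i\big(f_\alpha(x_i)-y_i\big)^2+\eta\|\alpha\|_q^q\Big\},\qquad f_{\mathbf z,\eta}(x)=f_{\alpha^x}(x), \tag{1.2}$$

where $1\le q\le2$. We allow any measurable choice of minimizer, and we write $\pi_M$ for truncation to $[-M,M]$.

The difficulty is that each local fit is controlled only in a weighted mean, but is used at a single point. In [8, 9] a Lipschitz estimate bridges this gap, at the cost of a factor $1/(1+\tau)$ in the exponent. We use an inequality for averaged leverage scores instead. It needs no norming condition and no lower bound on the marginal.

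Several ingredients are borrowed. The leave-one-out identity for leverage scores is used for linear regression in [10, 11]. The stepping stone through kernel ridge regression follows [9, 12]. Projecting out a subspace before bounding the noise is an idea from the analysis of the lasso [13], and determinant bounds for greedy selection appear in [14]. That smooth kernels act like polynomials at small scales is familiar from the flat limit [15].

Section 2 states the results. Section 3 collects the error estimates, and Sect. 4 derives the rates from them. Section 5 discusses what remains open. The remaining proofs are in the appendices.

## 2 Main result

We begin with the assumptions of [9]. Let $L_Kf=\int_XK_tf(t)\,d\rho_X(t)$. The regularity condition, the capacity condition and the condition $L_\tau$ are

$$f_\rho=L_K^rg_\rho\quad\text{for some }g_\rho\in L^2_{\rho_X},\ r>0, \tag{2.1}$$

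$$\log\mathcal N_2(B_1,\epsilon)\le c_p\epsilon^{-p}\quad\text{for all }\epsilon>0,\text{ where }0<p<2, \tag{2.2}$$

$$\rho_X(B(x,t))\ge c_\tau t^\tau\quad\text{for }x\in X,\ 0<t\le t_0. \tag{2.3}$$

Here $B_1$ is the unit ball of $\mathcal H_K$, and $\mathcal N_2$ is the supremum of the $l^2$-empirical covering numbers over all finite samples.

Guo and Ye also ask that $f_\rho$ and the elements of $\mathcal H_K$ be Lipschitz. A common Lipschitz constant on a linear space would force its elements to be constant, so we read this as a condition on $B_1$. Their Theorem 2.1 bounds $\|\pi_M(f_{\mathbf z,\eta})-f_\rho\|^2_{\rho_X}$ by $C\log(2/\delta)m^{-\theta_0}$, where

$$\theta_0=\begin{cases}\min\Big\{\dfrac{q}{r(2p+2q+pq)+pq},1\Big\}\dfrac{2r}{1+\tau},&r<\frac12,\\[2ex] \dfrac{2q}{(2p+2q+3pq)(1+\tau)},&r\ge\frac12.\end{cases}$$

In all cases $\theta_0$ is less than $1/(1+\tau)$, the exponent of [8]. Our proofs do not use these results.

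**Definition 2.1** Let $\mathcal Q_\sigma$ be the partition of $X$ cut out by a grid of cubes of diameter $\sigma$. We say that $X$ has *dimension at most $d$*, where $0<d\le n$, if $\mathcal Q_\sigma$ has at most $c_d\sigma^{-d}$ cells for $0<\sigma\le1$. We call $\rho_X$ *$d$-regular* if $\rho_X(B(x,t))/t^d$ lies between two positive constants for $x\in X$ and $0<t\le1$.

From now on $X$ has dimension at most $d$. One can always take $d=n$. Under (2.3) one can take $d=\min\{\tau,n\}$, because balls of radius $\sigma$ centered in distinct cells have bounded overlap.

**Definition 2.2** The weight *decays with order $a$* if $\Phi(x,t)\le c_a(1+|x-t|)^{-a}$.

Gaussian and compactly supported weights decay with every order.

Let $C^\beta$ consist of the restrictions to $X$ of functions on $\mathbb R^n$ whose derivatives of order less than $\beta$ are bounded, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$. Thus $\beta=1$ means Lipschitz. Constants $C,c>0$ may change from line to line and never depend on $m$, $\delta$, $\sigma$ or $x$.

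**Theorem 2.1** Let $0<\beta\le1$. Suppose that $K(x,x)>0$ on $X$, that $\Phi$ decays with order $a>n+2\beta$, and that

$$|f(u)-f(v)|\le c_0|u-v|^\beta\quad\text{for all }f\in\{f_\rho\}\cup\{K_t:t\in X\}. \tag{2.4}$$

Take $\sigma=m^{-1/(2\beta+d)}$ and, at the point $x$,

$$\eta=8Mc_0\,m^{q-2}\Big(\sigma^\beta+\sum_{i=1}^mw_i|x_i-x|^\beta\Big). \tag{2.5}$$

Then for every $0<\delta<1$, with confidence $1-\delta$,

$$\|\pi_M(f_{\mathbf z,\eta})-f_\rho\|_{\rho_X}^2\le C\log(2/\delta)\,m^{-\frac{2\beta}{2\beta+d}}. \tag{2.6}$$

If $\rho_X$ is $d$-regular, (2.6) also holds for the constant parameter $\eta=Am^{q-1}\sigma^{d+\beta}$, with any sufficiently large fixed $A$.

**Remark 2.1** For $\beta=1$, condition (2.3) gives an exponent of at least
$$\frac2{2+\tau}>\frac1{1+\tau}>\theta_0$$
for all $p,q,r,\tau$. Conditions (2.1) and (2.2) are not used, nor is the Hölder continuity of $\Phi$ assumed in [9].

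We have added decay of $\Phi$ and positivity of $K(x,x)$, and neither can simply be deleted. If $\Phi\equiv1$ and $K\equiv1$, the output is constant. If $K(x,x)=0$, every $f_\alpha$ vanishes at $x$.

For smooth kernels, a constant parameter works for every marginal, and higher smoothness of $f_\rho$ is fully used.

**Theorem 2.2** Let $\beta>0$, let $f_\rho\in C^\beta$, and let $\gamma\ge3(2\beta+d)$ be an integer. Suppose that $\Phi$ decays with order $a>n+2\gamma$ and that one of the following holds.

(a) $K(x,t)=\phi(x-t)$, where $\phi\not\equiv0$ is an integrable positive definite function on $\mathbb R^n$ with bounded continuous derivatives up to order $\gamma$.

(b) $\beta\le1$, $K(x,x)>0$ on $X$, and the functions $K_t$ extend to $\mathbb R^n$ with continuous derivatives up to order $\gamma$ that are bounded uniformly in $t$.

Then (2.6) holds with $\sigma=m^{-1/(2\beta+d)}$ and $\eta=m^{-2}$.

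**Remark 2.2** One Gaussian kernel and one Gaussian weight satisfy these hypotheses for all $\beta$ and $d$, so only $\sigma$ needs tuning. The exponent in (2.6) is classical [16], and for $\beta\le1$ local averaging attains it [17, Chap. 5]. Hamm and Steinwart [18] obtain it, up to a logarithmic factor, for supports of box-counting dimension $d$ by using Gaussian kernels of shrinking width. The point here is that (1.2) attains it for every $q\in[1,2]$, with a fixed kernel and no factor $\log m$.

The next theorem keeps (2.1) and (2.2), and drops (2.3) and the Lipschitz condition. The weight need only satisfy (1.1). If (2.1) holds with $r>1$, it also holds with $r=1$.

**Theorem 2.3** Assume (2.1) and (2.2) with $p/(4-p)<r\le1$. For $0<\delta<1$ put
$$\ell=\log(2m/\delta),\qquad\lambda=(\ell/m)^{2/(4r+p)},\qquad\eta=Am^{q-1}\lambda^{2r+q(1-r)},$$
where $A$ is a sufficiently large constant depending on $M,p,c_p$. Let $b_\delta=1$ if $r\ge\frac12$, and $b_\delta=1/\delta$ otherwise. Then for every $0<\sigma\le1$, with confidence $1-\delta$,

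$$\|\pi_M(f_{\mathbf z,\eta})-f_\rho\|_{\rho_X}^2\le Cb_\delta^2\,\sigma^{-d}\Big(\frac\ell m\Big)^{\theta_1},\qquad\theta_1=\frac{4}{4r+p}\Big(r-\frac p{4-p}\Big). \tag{2.7}$$

The constant $C$ depends only on $A,M,\kappa,c_1,c_d,p,c_p,r$ and $\|g_\rho\|_{\rho_X}$.

**Remark 2.3** For a fixed window the exponent is $\theta_1$, and $\theta_1\to1$ as $p\to0$ for every $r>0$. If $p\le r$, then $\theta_1\ge8/15$, which exceeds $\theta_0$ whenever $\tau\ge1$. If $r\ge\frac12$ and $p<8/11$, then $\theta_1$ also exceeds the exponent $2q/(2p+2q+3pq)$ announced in [9, Remark 2.1] under the norming condition.

For example, take $n=\tau=2$, $q=1$ and $r=p=\frac12$. Then $\theta_0=4/27$, while Theorems 2.1 and 2.3 give $1/2$ and $4/7$.

We finish with two lower bounds. The first applies to all estimators.

**Theorem 2.4** (i) Let $\rho_X$ be $d$-regular and $\beta>0$. For every $m$ and every estimator $\hat f$ there is a $\rho$ with marginal $\rho_X$, with $|y|\le1$ and with $f_\rho$ in the unit ball of $C^\beta$, such that $\|\hat f-f_\rho\|^2_{\rho_X}\ge cm^{-2\beta/(2\beta+d)}$ with probability at least $1/8$.

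(ii) Let $\rho_X$ be Lebesgue measure on $[0,1]^n$, let $r>0$, and let $0<p<2n/(n+2)$. There is a kernel that is positive on the diagonal, satisfies (2.2) and has $B_1$ uniformly Lipschitz, for which the same conclusion holds with $f_\rho$ being $1$-Lipschitz, $\|g_\rho\|_{\rho_X}\le1$, and exponent
$$\max\Big\{\frac2{2+n},\frac{4r}{4r+p}\Big\}.$$

So the rates in Theorems 2.1 and 2.2 are minimax optimal. When $2rn\le p<2n/(n+2)$ and $\tau=n$, the exponent $2/(2+\tau)$ cannot be improved even under all the hypotheses of [9] together.

The second lower bound shows that the threshold in Theorem 2.3 belongs to the algorithm and is not an artifact of the proof.

**Theorem 2.5** Let $q=1$, $0<p<2$ and $0<r<p/(4-p)$. There is $c>0$ such that, for all large $m$ and all $\eta,\sigma>0$, one can find $X\subset[0,1]^n$, $K$, $\rho$ and $\Phi$ with
$$\mathbb E\|\pi_M(f_{\mathbf z,\eta})-f_\rho\|_{\rho_X}^2\ge c.$$
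They satisfy (1.1), (2.1) and (2.2) with $M=1$, $\kappa^2\le2$, $c_1=\frac12$, $\|g_\rho\|_{\rho_X}\le2$, and $c_p$ depending only on $p$.

## 3 Error analysis

This section states the estimates, which are proved in Appendices 1–3. Write $\hat f_x=f_{\alpha^x}$, $\xi_i=y_i-f_\rho(x_i)$ and

$$\langle f,g\rangle_x=\sum_iw_if(x_i)g(x_i),\qquad\|f\|_x^2=\langle f,f\rangle_x,\qquad\|f\|_m^2=\frac1m\sum_if(x_i)^2.$$

The same notation applies to the vectors $y$ and $\xi$. Note that $\|f\|_x^2\le m\|f\|_m^2$. Put $[\alpha]=m^{1-1/q}\|\alpha\|_q$ and $\Lambda=m^{2-q}\eta$. Then

$$\|\alpha\|_1\le[\alpha]\le\sqrt m\,\|\alpha\|_2,$$

and $\alpha^x$ minimizes $\|f_\alpha-y\|_x^2+\Lambda[\alpha]^q$. For a random variable $Y$ and an integer $s\ge1$, let $\|Y\|_{(s)}=(\mathbb E|Y|^s)^{1/s}$. Constants never depend on $s$.

The first proposition converts local weighted errors into errors at the centers. It allows a different function at every center.

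**Proposition 3.1** Let $V$ be a nonrandom space of Borel functions on $X$ with $\dim V\le k$. Let $v_x\in V$ depend on $x$ and $\mathbf z$, with $v_x(x)$ jointly measurable. Suppose that $\|v_x\|_x^2\le Z_x$ and $\|Z_x\|_{(2s)}\le z_Q$ for $x\in Q\in\mathcal Q_\sigma$. Then

$$\Big\|\int_X\min\{1,v_x(x)^2\}\,d\rho_X(x)\Big\|_{(s)}\le\frac km\sum_{Q\in\mathcal Q_\sigma}\Big(2s+\frac{z_Q}{c_1}\Big). \tag{3.1}$$

The local error splits into an approximation error, a hypothesis error and a sample error.

**Proposition 3.2** For every $\alpha^*\in\mathbb R^m$ and $g=f_{\alpha^*}$,

$$\|\hat f_x-f_\rho\|_x^2+\Lambda[\alpha^x]^q\le\|g-f_\rho\|_x^2+\Lambda[\alpha^*]^q+2\langle\xi,\hat f_x-g\rangle_x. \tag{3.2}$$

To bound these terms, define
$$W=\sum_iw_i,\qquad T_1=\sum_iw_i|x_i-x|^\beta,\qquad T_2=\sum_iw_i|x_i-x|^{2\beta}.$$
For a function space $S$ determined by $x$ and the inputs $x_1,\dots,x_m$, define
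$$N_S=\sup\{\langle\xi,v\rangle_x^2:v\in S,\ \|v\|_x\le1\}.$$

**Proposition 3.3** (a) Under the hypotheses of Theorem 2.2, there is an $\alpha^*$, determined by $x$ and the inputs, such that $\|f_{\alpha^*}-f_\rho\|_x^2\le C(1+T_2)$ and $[\alpha^*]\le C\sqrt m$.

(b) Under the hypotheses of Theorem 2.3, let $\ell\le m$. With confidence $1-\delta/4$ there is an $\alpha^*$ such that $\|f_{\alpha^*}-f_\rho\|_m^2\le Cb_\delta\lambda^{2r}$ and $[\alpha^*]\le C\sqrt{b_\delta}\,\lambda^{r-1}$.

**Proposition 3.4** If $\dim S\le k$, then $\|N_S\|_{(s)}\le Cks$. If $\Phi$ decays with order $a>n+2\beta$, there are numbers $p_Q\ge0$ with $\sum_Qp_Q\le C$ such that $\|T_2\|_{(s)}\le C\sigma^{2\beta}(mp_Q+s)$ for $x\in Q$.

The last three propositions describe the local fit in the settings of Theorems 2.1–2.3. The first is deterministic. It compares (1.2) with Shepard's average $\bar y=W^{-1}\sum_iw_iy_i$.

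**Proposition 3.5** Assume (2.4), $W>0$, $\Lambda>0$ and $\Lambda\ge8Mc_0T_1$. Suppose that $f_{\alpha^0}(x)=1$ for some $\alpha^0$ with $[\alpha^0]\le R$. Then
$$|\hat f_x(x)-\bar y|\le C\Lambda/W,$$
where $C$ depends only on $R,M,c_0,\kappa$.

**Proposition 3.6** Under the hypotheses of Theorem 2.2, there are a nonrandom space $V$ and a space $S$ determined by $x$ and the inputs, both of dimension at most $C$, and there is $v_x\in V$, such that
$$v_x(x)=\hat f_x(x)-f_\rho(x),\qquad\|v_x\|_x^2\le C(1+T_2+N_S).$$

**Proposition 3.7** Under the hypotheses of Theorem 2.3, let $\ell\le m$ and $j=\lceil\lambda^{-2p/(4-p)}\rceil$. There is a nonrandom space $V$ with $\dim V\le2j+1$ and the following property. With confidence $1-3\delta/4$, for all $x$ outside a set of $\rho_X$-measure at most $1/m$, we have $\hat f_x-f_\rho=v_x+e_x$, where
$$v_x\in V,\qquad\|v_x\|_x^2\le Cb_\delta^2m\lambda^{2r},\qquad e_x(x)^2\le Cb_\delta^2j\lambda^{2r}.$$

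We also use the Chernoff bounds for a sum $Y$ of independent $[0,1]$-valued variables:

$$\mathbb P(Y>2\mathbb EY+t)\le e^{-t},\qquad\mathbb P(Y<\tfrac12\mathbb EY)\le e^{-\mathbb EY/8}. \tag{3.3}$$

The first implies $\|Y\|_{(s)}\le2\mathbb EY+s$.

## 4 Proof of the main result

Put $\Delta(x)=|\pi_M(f_{\mathbf z,\eta})(x)-f_\rho(x)|^2$, so that $\Delta(x)\le\min\{4M^2,|\hat f_x(x)-f_\rho(x)|^2\}$.

Theorems 2.1 and 2.2 share their last step. In both, $\sigma^{-d}/m=\sigma^{2\beta}$. Suppose that $\|v_x\|_x^2\le C(1+T_2+N_S)$, with $V$ and $S$ of bounded dimension. Propositions 3.1 and 3.4 then give

$$\Big\|\int_X\min\{1,v_x(x)^2\}\,d\rho_X\Big\|_{(s)}\le\frac Cm\sum_Q\big(s+\sigma^{2\beta}mp_Q\big)\le Cs\sigma^{2\beta}. \tag{4.1}$$

Moreover, a bound $\|\int\Delta\,d\rho_X\|_{(s)}\le Cs\sigma^{2\beta}$ for all $s$ implies (2.6). To see this, take $s=\lceil\log(1/\delta)\rceil$ in Markov's inequality $\mathbb P(Y>e\|Y\|_{(s)})\le e^{-s}$.

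*Proof of Theorem 2.1.* By compactness there are $t_1,\kappa_0>0$ such that $K(x,t)\ge\kappa_0$ whenever $|x-t|\le t_1$. Since $X$ is the compact support of $\rho_X$, we also have $p_0=\inf_x\rho_X(B(x,t_1))>0$.

Fix $x$, and let $I=\{i:|x_i-x|\le t_1\}$. By (3.3), the event $\Omega_x=\{|I|<mp_0/2\}$ has probability at most $e^{-mp_0/8}$. Off $\Omega_x$, set $\alpha^0_i=1/\sum_{l\in I}K(x,x_l)$ for $i\in I$, and $\alpha_i^0=0$ otherwise. Then
$$f_{\alpha^0}(x)=1,\qquad[\alpha^0]\le\kappa_0^{-1}(m/|I|)^{1-1/q}\le C.$$

The choice (2.5) means that $\Lambda=8Mc_0(\sigma^\beta+T_1)$. Let $S$ be the space of constants. Off $\Omega_x$, and if $W>0$, Proposition 3.5 and (2.4) give

$$|\hat f_x(x)-f_\rho(x)|\le\frac{C\Lambda+c_0T_1+|\langle\xi,1\rangle_x|}{W}. \tag{4.2}$$

We have $T_1^2\le WT_2$, $\langle\xi,1\rangle_x^2=WN_S$ and $\min\{1,W^{-2}\}\le\min\{1,W^{-1}\}$. Hence

$$\Delta(x)\le C\big(\mathbf 1_{\Omega_x}+\sigma^{2\beta}+\min\{1,v_x^2\}\big), \tag{4.3}$$

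where $v_x$ is the constant $\sqrt{(1+T_2+N_S)/W}$ if $W>0$, and $v_x=1$ if $W=0$. In both cases $\|v_x\|_x^2\le1+T_2+N_S$.

Now let $\rho_X$ be $d$-regular and $\Lambda=Am\sigma^{d+\beta}$. We have $T_1\le c_a\sigma^\beta Y$, where $Y=\sum_i(1+|x_i-x|/\sigma)^{\beta-a}$. Since $a-\beta>d$, summing over dyadic shells gives $\mathbb EY\le Cm\sigma^d$. Also $W\ge c_1\#\{i:|x_i-x|\le\sigma\}$. By (3.3), outside an event of probability $2e^{-cm\sigma^d}$,
$$T_1\le Cm\sigma^{d+\beta},\qquad W\ge cm\sigma^d.$$
Add this event to $\Omega_x$. For large $A$, Proposition 3.5 applies off $\Omega_x$, and $\Lambda/W\le C\sigma^\beta$ there. So (4.2) and (4.3) hold again.

For either choice of $\eta$,
$$\|\mathbf 1_{\Omega_x}\|_{(s)}\le3e^{-cm\sigma^d/s}\le\frac{Cs}{m\sigma^d}=Cs\sigma^{2\beta}.$$
Integrating (4.3) and using Minkowski's inequality and (4.1) gives $\|\int\Delta\,d\rho_X\|_{(s)}\le Cs\sigma^{2\beta}$. □

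*Proof of Theorem 2.2.* Proposition 3.6 gives $\Delta(x)\le4M^2\min\{1,v_x(x)^2\}$, and (4.1) applies. □

*Proof of Theorem 2.3.* The claim is trivial if $\ell>m$. Otherwise take $v_x$ from Proposition 3.7, and put $v_x=0$ wherever its conclusion fails. Apply Proposition 3.1 with $z_Q=Cb_\delta^2m\lambda^{2r}$ and $s=\lceil\log(4/\delta)\rceil$. Since $\ell=m\lambda^{2r+p/2}$, we have $s\le Cm\lambda^{2r}$. By Markov's inequality, with confidence $1-\delta/4$,
$$\int_X\min\{1,v_x(x)^2\}\,d\rho_X\le Cb_\delta^2\sigma^{-d}j\lambda^{2r}.$$
Adding the contributions of $e_x(x)$ and of the exceptional set, we get, with confidence $1-\delta$,
$$\int_X\Delta\,d\rho_X\le Cb_\delta^2\sigma^{-d}j\lambda^{2r}+4M^2/m.$$
Finally, $j\lambda^{2r}\le2\lambda^{2r-2p/(4-p)}=2(\ell/m)^{\theta_1}$, and $\theta_1<1$. □

Theorems 2.4 and 2.5 are proved in Appendix 4.

## 5 Conclusion and further discussion

With decaying weights, algorithm (1.2) attains the minimax rate on Hölder classes for every $1\le q\le2$. With general weights it has a dimension-free rate when $r>p/(4-p)$, and for $q=1$ it has no uniform rate below that threshold.

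Two questions are not settled here. First, we do not claim that $\theta_1$ is optimal above the threshold. It is smaller than the exponent $4r/(4r+p)$ in Theorem 2.4(ii). Second, for a kernel that is only Lipschitz and a marginal that is not $d$-regular, we do not know whether the local parameter (2.5) can be replaced by a constant.

## Appendix 1: Error decomposition

*Proof of Proposition 3.1.* For $x\in Q$ and an index set $I$, define
$$\Gamma_I(x)=\inf\Big\{\sum_{i\in I,\ x_i\in Q}v(x_i)^2:\ v\in V,\ v(x)=1\Big\},\qquad\inf\emptyset=\infty.$$
We first show that

$$\int_Q\mathbb E\frac1{1+\Gamma_I(x)}\,d\rho_X(x)\le\frac k{|I|+1}. \tag{A.1}$$

Add an independent point $x_0\sim\rho_X$. Let $P$ be the orthogonal projection of $\mathbb R^{I\cup\{0\}}$ onto the subspace $\{(\mathbf 1_Q(x_i)v(x_i))_i:v\in V\}$. The entry $P_{00}$ is the supremum of $u_0^2/|u|^2$ over nonzero $u$ in this subspace, and is zero if the subspace is trivial. Hence $P_{00}=\mathbf 1_Q(x_0)/(1+\Gamma_I(x_0))$. By exchangeability, $\mathbb EP_{00}=\mathbb E\operatorname{tr}P/(|I|+1)$. Since $\operatorname{tr}P\le k$, this proves (A.1).

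Let $b=2s$. Choose disjoint index sets $I_1,\dots,I_b$ of size $\lfloor m/b\rfloor$, possibly empty. If $x_i\in Q$ then $w_i\ge c_1$, so
$$v_x(x)^2\sum_{l=1}^b\Gamma_{I_l}(x)\le Z_x/c_1.$$
If the $\Gamma_{I_l}(x)$ are infinite, then $v_x(x)=0$ and the bounds below are trivial. Put $U=\min\{1,v_x(x)^2\}$. Then $U\sum_l(1+\Gamma_{I_l})\le b+Z_x/c_1$, and the arithmetic–geometric mean inequality gives
$$U\le\Big(1+\frac{Z_x}{c_1b}\Big)\prod_{l=1}^b\big(1+\Gamma_{I_l}(x)\big)^{-1/b}.$$
The factors of the product are i.i.d., so its $\|\cdot\|_{(b)}$-norm equals $\mathbb E(1+\Gamma_{I_1}(x))^{-1}$. By the Cauchy–Schwarz inequality,
$$\|U\|_{(s)}\le\Big(1+\frac{z_Q}{c_1b}\Big)\,\mathbb E\frac1{1+\Gamma_{I_1}(x)}.$$
Integrate over $Q$, using (A.1) and $|I_1|+1\ge m/b$. Summing over $Q$ and applying Minkowski's inequality gives (3.1). □

*Proof of Proposition 3.2.* By minimality, $\|\hat f_x-y\|_x^2+\Lambda[\alpha^x]^q\le\|g-y\|_x^2+\Lambda[\alpha^*]^q$. Substitute $y_i=f_\rho(x_i)+\xi_i$ and expand both squares. □

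## Appendix 2: Estimates for the hypothesis error

**Lemma B.1** Let $f:X\to\mathbb R$, $\lambda>0$ and $D=\inf_{h\in\mathcal H_K}\{\|h-f\|_m^2+\lambda\|h\|_K^2\}$. There is an $\alpha$, determined by $f$ and the inputs, with $\|f_\alpha-f\|_m^2\le D$ and $[\alpha]\le\sqrt D/\lambda$.

*Proof.* By the representer theorem, the infimum is attained at $f_\alpha$, where $\alpha$ solves $m\lambda\alpha_i=f(x_i)-f_\alpha(x_i)$. Thus $[\alpha]\le\sqrt m\|\alpha\|_2=\|f_\alpha-f\|_m/\lambda$. □

*Proof of Proposition 3.3(a).* We construct $h_x\in\mathcal H_K$ with

$$\|h_x\|_K\le C,\qquad|h_x(u)-f_\rho(u)|\le C|u-x|^\beta\quad(u\in X). \tag{B.1}$$

In case (b) of Theorem 2.2, take $h_x=f_\rho(x)K_x/K(x,x)$.

In case (a), the vectors $(\partial^\nu\phi(-t))_{|\nu|<\beta}$, $t\in\mathbb R^n$, span the whole coordinate space. Otherwise $P(\partial)\phi=0$ for some nonzero polynomial $P$. Then $P(i\omega)\hat\phi(\omega)\equiv0$, which is impossible because $\hat\phi$ is continuous and not identically zero.

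So for each $|\nu|<\beta$ there is a finite combination $\psi_\nu$ of translates of $\phi$ with $\partial^\mu\psi_\nu(0)=\delta_{\mu\nu}$ for $|\mu|<\beta$. Let $F$ be a $C^\beta$ extension of $f_\rho$, and put
$$h_x=\sum_{|\nu|<\beta}\partial^\nu F(x)\,\psi_\nu(\cdot-x).$$
Restriction to a subset does not increase reproducing kernel norms. Hence every translate of $\phi$ has norm at most $\sqrt{\phi(0)}$ in $\mathcal H_K$, and $\|h_x\|_K\le C$. The function $h_x-F$ is bounded in $C^\beta$ uniformly in $x$, and its derivatives of order less than $\beta$ vanish at $x$. Taylor's theorem gives (B.1).

Apply Lemma B.1 to $h_x$ with $\lambda=1/m$, so that $D\le C/m$. We obtain $\alpha^*$ with $\|f_{\alpha^*}-h_x\|_x^2\le C$ and $[\alpha^*]\le C\sqrt m$. By (B.1), $\|h_x-f_\rho\|_x^2\le CT_2$. □

*Proof of Proposition 3.3(b).* We use the spectral theorem and the inequality $\|L_K^{1/2}g\|_K\le\|g\|_{\rho_X}$.

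Let $r<\frac12$, and put $h=(L_K+\lambda)^{-1}L_Kf_\rho$. Then $\|h-f_\rho\|_{\rho_X}\le C\lambda^r$ and $\|h\|_K\le C\lambda^{r-1/2}$. So $\mathbb ED\le C\lambda^{2r}$ in Lemma B.1 with $f=f_\rho$, and Markov's inequality proves the claim.

Let $r\ge\frac12$. Then we may take $f_\rho\in\mathcal H_K$, and $\ell/m\le\lambda$. The function $g_\lambda=(L_K+\lambda)^{-1}f_\rho$ satisfies
$$f_\rho=L_Kg_\lambda+\lambda g_\lambda,\qquad\|g_\lambda\|_{\rho_X}\le C\lambda^{r-1},\qquad\|g_\lambda\|_K+\|g_\lambda\|_\infty\le C\lambda^{r-3/2}.$$
Set $\alpha'_i=g_\lambda(x_i)/m$. By (3.3), with confidence $1-\delta/8$,
$$[\alpha']^2\le\|g_\lambda\|_m^2\le C(\lambda^{2r-2}+\lambda^{2r-3}\ell/m)\le C\lambda^{2r-2}.$$

We now use [19, Lemma 2]. For i.i.d. Hilbert space valued $\zeta_i$ with $\|\zeta_i\|\le L$, it states that with confidence $1-\delta'$,
$$\Big\|\frac1m\sum_i\zeta_i-\mathbb E\zeta_1\Big\|\le\frac{2L\log(2/\delta')}m+\sqrt{\frac{2\mathbb E\|\zeta_1\|^2\log(2/\delta')}m}.$$
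Take $\zeta_i=g_\lambda(x_i)K_{x_i}$ and $\delta'=\delta/8$. This gives $\|f_{\alpha'}-L_Kg_\lambda\|_K\le C\lambda^{r-1/2}$, and hence $\|f_\rho-f_{\alpha'}\|_K\le C\lambda^{r-1/2}$.

Lemma B.1 for $f=f_\rho-f_{\alpha'}$ therefore has $D\le C\lambda^{2r}$. If $\alpha''$ is the vector it provides, then $\alpha^*=\alpha'+\alpha''$ has the required properties. □

## Appendix 3: Estimates for the sample error

Given the inputs, the $\xi_i$ are independent and centered, and each lies in an interval of length $2M$. Since $w_i^2\le w_i$, Hoeffding's inequality gives

$$\mathbb P\big(|\langle\xi,v\rangle_x|>t\|v\|_x\ \big|\ x_1,\dots,x_m\big)\le2e^{-t^2/(2M^2)} \tag{C.1}$$

for every $v$ determined by $x$ and the inputs. Orthonormal bases and projections for $\langle\cdot,\cdot\rangle_x$ are taken modulo functions of seminorm zero.

*Proof of Proposition 3.4.* We have $N_S=\sum_l\langle\xi,v_l\rangle_x^2$ for an orthonormal basis $(v_l)$ of $S$. By (C.1), each term has $\|\cdot\|_{(s)}$-norm at most $Cs$.

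Put $\chi_Q(u)=(1+\operatorname{dist}(u,Q)/\sigma)^{2\beta-a}$ and $p_Q=\int\chi_Q\,d\rho_X$. At most $C(1+t)^n$ cells lie within distance $t\sigma$ of a given point, and $a-2\beta>n$. Hence $\sum_Q\chi_Q\le C$, and so $\sum_Qp_Q\le C$. For $x\in Q$ we have $T_2\le c_a\sigma^{2\beta}\sum_i\chi_Q(x_i)$. Now apply (3.3). □

*Proof of Proposition 3.5.* Every $f_\alpha$ satisfies

$$\|f_\alpha\|_\infty\le\kappa^2[\alpha],\qquad|f_\alpha(u)-f_\alpha(x)|\le c_0[\alpha]\,|u-x|^\beta. \tag{C.2}$$

Since $\langle1,\bar y-y\rangle_x=0$,
$$\|f_\alpha-y\|_x^2-\|\bar y-y\|_x^2=\|f_\alpha-\bar y\|_x^2+2\langle f_\alpha-f_\alpha(x),\bar y-y\rangle_x.$$
The last term has absolute value at most $4Mc_0T_1[\alpha]\le\Lambda[\alpha]/2$. For $\alpha=\bar y\alpha^0$ we have $f_\alpha(x)=\bar y$, so (C.2) gives $\|f_\alpha-\bar y\|_x^2\le CT_1\le C\Lambda$. Comparing $\alpha^x$ with this vector yields
$$\Lambda[\alpha^x]^q-\tfrac12\Lambda[\alpha^x]\le C\Lambda.$$
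Therefore $[\alpha^x]\le C$.

The one-sided derivatives of $[\cdot]^q$ at $\alpha^x$ in the directions $\pm\alpha^0$ are at most $2R\max\{1,[\alpha^x]\}\le C$. Minimality in these two directions gives $|\langle\hat f_x-y,f_{\alpha^0}\rangle_x|\le C\Lambda$. On the other hand,
$$\langle\hat f_x-y,f_{\alpha^0}\rangle_x=W\big(\hat f_x(x)-\bar y\big)+\langle\hat f_x-\hat f_x(x),1\rangle_x+\langle\hat f_x-y,f_{\alpha^0}-1\rangle_x.$$
By (C.2), the last two terms are at most $CT_1\le C\Lambda$ in absolute value. □

*Proof of Proposition 3.6.* Here $\Lambda=m^{-q}$. Comparison with $\alpha=0$ gives $\Lambda[\alpha^x]^q\le mM^2$, so $\|\alpha^x\|_1\le M^2m^2$.

Let $\Pi$ be the space of polynomials of degree less than $\gamma$. Write $\hat f_x=P_x+e_x$, where $P_x\in\Pi$ is the Taylor polynomial at $x$ of the smooth extension of $\hat f_x$. Then $e_x(x)=0$ and $|e_x(u)|\le Cm^2|u-x|^\gamma$. The decay of $\Phi$ gives $w_i|x_i-x|^{2\gamma}\le c_a\sigma^{2\gamma}\le c_am^{-6}$. Therefore
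$$\|e_x\|_x^2\le C/m,\qquad|\langle\xi,e_x\rangle_x|\le2M\sqrt m\,\|e_x\|_x\le C.$$

Take $g=f_{\alpha^*}$ from Proposition 3.3(a), and let $S=\Pi+\mathbb Rg$. Then $\Lambda[\alpha^*]^q\le C$ and
$$2\langle\xi,\hat f_x-g\rangle_x\le2\sqrt{N_S}\,\|P_x-g\|_x+C\le\tfrac12\|\hat f_x-f_\rho\|_x^2+C\big(1+N_S+\|g-f_\rho\|_x^2\big).$$
By (3.2), $\|\hat f_x-f_\rho\|_x^2\le C(1+T_2+N_S)$. The claim follows with $V=\Pi+\mathbb Rf_\rho$ and $v_x=P_x-f_\rho$. □

Under the capacity condition, the next lemma takes the place of the Taylor expansion.

**Lemma C.1** Assume (2.2). For each $k\ge1$ there is a nonrandom subspace $V_k\subset\mathcal H_K$ with $\dim V_k\le2k$, such that the components $E_t$ of $K_t$ orthogonal to $V_k$ satisfy
$$\sup_t\|E_t\|_\infty\le Ck^{1-2/p}.$$
If $k\ell\le2m$, then with confidence $1-\delta/8$ also
$$\max_i\|E_{x_i}\|_m^2\le Ck^{1-4/p}.$$
The constants depend only on $p$ and $c_p$.

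*Proof.* For points $u_1,\dots,u_N$, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $(K(u_i,u_l)/N)_{i,l}$. In the empirical norm, the restriction of $B_1$ to these points is an ellipsoid with semi-axes $\sqrt{\mu_l}$. If $\mu_l>0$, comparing $l$-dimensional volumes shows that covering it takes at least $2^l$ balls of radius $\sqrt{\mu_l}/2$. So (2.2) gives

$$\mu_l\le Cl^{-2/p}. \tag{C.3}$$

The empirical covariance operators on $\mathcal H_K$ converge to $L_K$ in Hilbert–Schmidt norm, by the law of large numbers. Hence the eigenvalues of $L_K$ also satisfy (C.3).

Choose $u_1,u_2,\dots$ successively, with $u_l$ maximizing the distance from $K_{u_l}$ to the span of $K_{u_1},\dots,K_{u_{l-1}}$. These distances $d_l$ are nonincreasing. By (C.3) and $k!\ge(k/e)^k$,
$$d_{k+1}^{2k}\le\prod_{l\le k}d_l^2=\det\big(K(u_i,u_l)\big)_{i,l\le k}\le\prod_{l\le k}Ckl^{-2/p}\le(Ck^{1-2/p})^k.$$

Let $V_k$ be spanned by $K_{u_1},\dots,K_{u_k}$ and the leading $k$ eigenfunctions of $L_K$ in $\mathcal H_K$, or all of them if there are fewer. Then $\|E_t\|_K^2\le Ck^{1-2/p}$. The identity $E_t(u)=\langle E_t,E_u\rangle_K$ gives the first claim.

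Orthogonality to the eigenfunctions gives $\|E_t\|_{\rho_X}^2\le Ck^{-2/p}\|E_t\|_K^2\le Ck^{1-4/p}$. Condition on $x_i$ and apply (3.3) to the other inputs. With confidence $1-\delta/(8m)$,
$$m\|E_{x_i}\|_m^2\le Cmk^{1-4/p}+C\ell k^{2-4/p}\le Cmk^{1-4/p}.$$
A union bound over $i$ finishes the proof. □

*Proof of Proposition 3.7.* Put $k=\lceil\lambda^{-p/2}\rceil$, $H=m\lambda^{2r}$ and $R=\lambda^{r-1}$. Since $\lambda\le1$, $\ell=m\lambda^{2r+p/2}$ and $r>p/(4-p)$,
$$k\ell\le2H\le2m,\qquad k^{-2/p}\le\lambda,\qquad j\ell\le2m,\qquad j^{1-4/p}\le\lambda^2,\qquad\Lambda=AH/R^q.$$
With confidence $1-\delta/2$, the conclusions of Proposition 3.3(b) and of Lemma C.1, for both $k$ and $j$, all hold.

Fix $x$, and let $P$ be the $\langle\cdot,\cdot\rangle_x$-orthogonal projection onto $V_k$. Consider an orthonormal basis of $V_k$ together with the functions $(I-P)K_{x_i}$. These are at most $2m$ functions. Call $x$ *good* if $|\langle\xi,v\rangle_x|\le M\sqrt{8\ell}\,\|v\|_x$ for each of them. By (C.1), $x$ fails to be good with probability at most $4me^{-4\ell}\le\delta/(4m)$. By Fubini's theorem and Markov's inequality, with confidence $1-\delta/4$ the points that are not good have measure at most $1/m$.

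Work on all these events, and let $x$ be good. Take $g=f_{\alpha^*}$ from Proposition 3.3(b). We have $\|(I-P)K_{x_i}\|_x^2\le Cmk^{1-4/p}$. Split $\hat f_x-g$ by $P$ and $I-P$, and put $t=[\alpha^x]/R$. Then

$$\begin{aligned}\langle\xi,\hat f_x-g\rangle_x&\le C\sqrt{k\ell}\,\|\hat f_x-g\|_x+C\|\alpha^x-\alpha^*\|_1\sqrt{\ell mk^{1-4/p}}\\&\le C\sqrt H\,\|\hat f_x-g\|_x+CH\big(t+[\alpha^*]/R\big).\end{aligned}$$

Inserting this into (3.2) gives
$$\tfrac12\|\hat f_x-f_\rho\|_x^2+AHt^q\le C(1+A)b_\delta H+C_*Ht,$$
where $C_*$ depends only on $M,p,c_p$. Take $A\ge2C_*$ and use $t\le1+t^q$. It follows that
$$\|\hat f_x-f_\rho\|_x^2\le Cb_\delta H,\qquad\|\alpha^x\|_1\le Cb_\delta R.$$

Now let $E_t$ refer to $V_j$, and set $e_x=\sum_i\alpha_i^xE_{x_i}$. Lemma C.1 gives
$$\|e_x\|_x^2\le Cb_\delta^2R^2mj^{1-4/p}\le Cb_\delta^2H,\qquad e_x(x)^2\le Cb_\delta^2R^2j^{2-4/p}\le Cb_\delta^2j\lambda^{2r}.$$
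The claim follows with $V=V_j+\mathbb Rf_\rho$ and $v_x=\hat f_x-e_x-f_\rho$. □

## Appendix 4: Lower bounds

*Proof of Theorem 2.4.* (i) We use Assouad's method [20, Chap. 2]. Let $h=m^{-1/(2\beta+d)}$. By $d$-regularity, $X$ contains $J\ge ch^{-d}$ points $u_l$ at mutual distance at least $2h$. Take a smooth function $0\le\psi\le1$ that is supported in the open unit ball and equals $1$ on the ball of radius $\frac12$. For $\omega\in\{\pm1\}^J$ put
$$f_\omega=\varepsilon h^\beta\sum_l\omega_l\,\psi\big((\cdot-u_l)/h\big).$$
For small fixed $\varepsilon\le\frac12$, these functions lie in the unit ball of $C^\beta$. Let $y=\pm1$ have conditional mean $f_\omega$.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is at most $Cm\varepsilon^2h^{2\beta+d}=C\varepsilon^2$. For small $\varepsilon$, Pinsker's inequality bounds their total variation distance by $\frac12$. So any estimate $\hat\omega$ has on average at least $J/4$ wrong coordinates when $\omega$ is uniform. For some $\omega$, it therefore has at least $J/8$ wrong coordinates with probability at least $1/8$.

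Choose $\hat\omega$ so that $f_{\hat\omega}$ is nearest to $\hat f$. On that event,
$$4\|\hat f-f_\omega\|_{\rho_X}^2\ge\|f_{\hat\omega}-f_\omega\|_{\rho_X}^2\ge cJh^{2\beta+d}\ge ch^{2\beta}.$$

(ii) Take $K(x,t)=\sum_{\nu\in\mathbb Z^n}(1+|\nu|^2)^{-n/p}\cos(2\pi\nu\cdot(x-t))$. Then $\mathcal H_K$ is the periodic Sobolev space $H^{n/p}$, and $\|L_K^{-r}f\|_{\rho_X}=\|f\|_{H^{2rn/p}}$. Since $n/p>n/2+1$, the ball $B_1$ is uniformly Lipschitz. Its metric entropy in the uniform norm is $O(\epsilon^{-p})$ [21, Sect. 3.3], which gives (2.2).

Repeat (i) with $d=n$, $\beta=\max\{1,2rn/p\}$ and $h=\frac14m^{-1/(2\beta+n)}$, placing the bumps inside the cube. For integers $t\ge0$ we have $\|f_\omega\|_{H^t}\le C\varepsilon h^{\beta-t}$. Hölder's inequality on the Fourier coefficients extends this to real $t\ge0$. So for small $\varepsilon$, each $f_\omega$ is $1$-Lipschitz and $\|L_K^{-r}f_\omega\|_{\rho_X}\le1$. The exponent $2\beta/(2\beta+n)$ equals the stated maximum. □

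*Proof of Theorem 2.5.* Each set $X$ below is finite and is placed arbitrarily in $[0,1]^n$. Each kernel is a sum of at most two parts: one of rank one with diagonal at most $1$, and one of some rank $k$ with diagonal at most $k^{1-2/p}$. The normalized Gram matrices of the second part have eigenvalues $\mu_l\le k^{1-2/p}/l\le l^{-2/p}$ for $l\le k$, and $\mu_l=0$ for $l>k$. So (C.3) holds for the sum. An ellipsoid with semi-axes $Cl^{-1/p}$ has metric entropy $O(\epsilon^{-p})$ [22, Sect. 1.3]. Hence (2.2) holds with $c_p$ depending only on $p$.

Define $u$ by $\eta=u^{1+1/r}$, and put $\lambda=u^{1/r}$ and $k=\lceil u^{-2}\rceil$. Since $1/r>4/p-1$, there is $u_0\in(0,1)$ such that $\lambda k^{2/p-1/2}\le10^{-3}$ whenever $u\le u_0$.

*Case 1: $u>u_0$.* Take $K\equiv1$, $\Phi\equiv1$ and $y\equiv\frac12u_0^{1+1/r}<\eta/2$. The output is zero, so the error is a positive constant.

*Case 2: $u\le u_0$ and $k>m/\log^2m$.* Since $(1+1/r)/2>2/p$, we have $\eta\le m^{-2/p}$ for large $m$. Let $\rho_X$ be uniform on $m$ points, let $K(x,t)=m^{1-2/p}\mathbf 1_{x=t}$ and $\Phi\equiv1$, and let $y$ be an independent fair sign. Then $f_\rho=0$.

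At a point sampled exactly once, the output $v$ minimizes $(v-y_i)^2+\eta m^{2/p}|v|$, so $|v|\ge\frac12$. Each point is sampled exactly once with probability at least $1/e$. The expected error is therefore at least $1/(4e)$.

*Case 3: $u\le u_0$ and $k\le m/\log^2m$.* Let $X$ consist of points $a_1,\dots,a_k$ and $2^k$ further points labeled by $b\in\{\pm1\}^k$. Give each of the two groups mass $\frac12$, spread uniformly. Define
$$\varphi_0(a_l)=0,\quad\varphi_0(b)=1,\qquad\varphi_i(a_l)=\sqrt k\,\delta_{il},\quad\varphi_i(b)=b_i\quad(1\le i\le k).$$
These functions are orthogonal, with $\|\varphi_0\|_{\rho_X}^2=\frac12$ and $\|\varphi_i\|_{\rho_X}=1$. Put
$$K=\lambda\,\varphi_0\otimes\varphi_0+k^{-2/p}\sum_{i=1}^k\varphi_i\otimes\varphi_i,\qquad y=f_\rho=u\varphi_0.$$
Then $L_K\varphi_0=\frac\lambda2\varphi_0$, so $\|g_\rho\|_{\rho_X}\le2$. For the center $a_l$, give weight $\frac34$ to every $a_i$ and weight $\frac34+\frac14b_l$ to $b$. Let $\Phi=1$ for all other arguments.

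Fix $l$, and let $w$ be the weight for the center $a_l$. Let $G=\mathbb E[w\varphi\varphi^T]$, where $\varphi=(\varphi_0,\dots,\varphi_k)^T$, and let $\hat G$ be its empirical version. We have $\frac14I\preceq G\preceq I$ and
$$G_{00}=\tfrac38,\qquad G_{l0}=\tfrac18,\qquad G_{ll}=\tfrac34,\qquad G_{i0}=0\quad(i\ne0,l).$$
Since $|\varphi|^2\le k+1$, the matrix Bernstein inequality [23] gives, for $\epsilon=10^{-2}$,
$$\mathbb P(\|\hat G-G\|>\epsilon)\le2(k+1)\exp\Big(-\frac{m\epsilon^2}{4(k+1)}\Big).$$
So for large $m$, with probability at least $\frac12$, we have $\|\hat G-G\|\le\epsilon$ and $a_l$ is sampled. Work on this event.

Write $f_\alpha=\sum_iv_i\varphi_i$. The objective in (1.2), minus its value at zero, is
$$J(\alpha)=v^T\hat Gv-2u(\hat Gv)_0+\eta\|\alpha\|_1.$$
Since $|v_0|\le\lambda\|\alpha\|_1$ and $\eta=\lambda u$, the penalty is at least $u|v_0|$. Thus, for every $\alpha$,
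$$J(\alpha)\ge\tfrac18|v|^2-2u\epsilon|v|-\tfrac14u|v_l|\ge-8\epsilon^2u^2-\tfrac14u|v_l|.$$
On the other hand, $K_{a_l}=k^{1/2-2/p}\varphi_l$. The multiple of $K_{a_l}$ equal to $u\varphi_l/16$ therefore gives
$$\min J\le u^2\Big(\frac1{256}-\frac18\Big(\frac18-\epsilon\Big)+\frac{\lambda k^{2/p-1/2}}{16}\Big)\le-\frac{u^2}{100}.$$
So every minimizer has $|v_l|\ge u/30$. Then $|f_{\mathbf z,\eta}(a_l)|=\sqrt k\,|v_l|\ge1/30$, while $f_\rho(a_l)=0$. The points $a_l$ have total mass $\frac12$, so the expected error is at least $1/3600$. □
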